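# SAFE RADII AND EXACT EFFICIENCY EXPONENTS FOR LEVEL CONTROL WITH RESTARTS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dylewski's projection method lets the level parameter change, restarts at the best point found, and tests levels with a radius $R$ that bounds only the initial distance to the solution set. We show that the changeable parameter and the restart can each destroy convergence, and we determine what can be recovered. For a constant level parameter $\nu$ and unrelaxed projections, we find the least nondecreasing sequence of radii that guarantees convergence. We do so for one linearization and for selections that keep at least the last two. With these radii, the worst-case number of evaluations for $L$-Lipschitz functions in unrestricted dimension has exact order $(RL/\varepsilon)^p$, with an explicit $p>2$. For $\nu=1/2$ the two exponents are $\log_2 6$ and $\log_2 36$. If the level test may be replaced by any deterministic rule giving valid lower bounds, while restarts stay at the best point and the parameters stay in fixed ranges, the best order is $(RL/\varepsilon)^2\ln(RL/\varepsilon)$.

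**Keywords:** level control, subgradient projection, restart, lower complexity bound.

**2020 Mathematics Subject Classification:** 65K05, 90C25, 90C60.

## 1. Introduction

This paper concerns the problem

$$\text{minimize } f(x)\quad\text{subject to } x\in D, \tag{1}$$

with $f:\mathbb R^n\to\mathbb R$ convex and $D$ nonempty, convex and compact. Its optimal value is $f^*$ and its solution set is $M$. An *evaluation* is a call to an oracle that returns $f(x)$ and one subgradient. A point $x\in D$ is *$\varepsilon$-optimal* if $f(x)\le f^*+\varepsilon$.

Our notation is as follows:

- $\xi_1,\dots,\xi_n$ – the coordinates of $x$,
- $d(x,C)$, $P_C(x)$ – the Euclidean distance to $C$ and the projection onto $C$,
- $g_k$ – the subgradient returned at $x_k$, and $f_k=f(x_k)+\langle g_k,\cdot-x_k\rangle$,
- $\overline\alpha_k=\min_{i\le k}f(x_i)$, and $\overline x_k$ – the *record point*, the first iterate with this value,
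- $\underline\alpha_k$ – the number used as a lower bound of $f^*$, and $\Delta_k=\overline\alpha_k-\underline\alpha_k$ – the *gap*,
- $L$ – a bound on the norms of the subgradients on $D$,
- $a_+=\max\{a,0\}$.

A projection method with level control takes steps

$$x_{k+1}=P_D(x_k+\lambda_kt_k),\qquad t_k=P_{S_k}(x_k)-x_k, \tag{2}$$

where:

- $S_k=\{x: f_i(x)\le\alpha_k \text{ for } i\in L_k\}$, with $k\in L_k\subset\{1,\dots,k\}$,
- $\alpha_k=\overline\alpha_k-\nu_k\Delta_k$ is the level,
- $\nu_k\in[\underline\nu,\overline\nu]\subset(0,1)$ and $\lambda_k\in[\underline\lambda,\overline\lambda]\subset(0,2)$.

When a distance test declares the level too low, the level becomes the new lower bound and the method restarts at $\overline x_k$. Dylewski [3] allows arbitrary $\nu_k$ and runs the test with a radius $R\ge d(x_1,M)$. Theorem 16 and Corollary 24 of [3] assert that $\overline\alpha_k\to f^*$, and that an $\varepsilon$-optimal point is found within

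$$\left\lceil\frac{(RL/\varepsilon)^2}{\underline\lambda(2-\overline\lambda)\underline\nu^2(1-\overline\nu^2)}\right\rceil+1 \tag{3}$$

evaluations. Both assertions fail already in the plane (Example 5). We ask how close to (3) a correct method of this kind can come, and prove the following.

- With the radius $\operatorname{diam}D$, the limiting error is at most $\Delta_1\sup_{i\le k}(\nu_i-\nu_k)$. For $\lambda_k=1$ and $L_k=\{k\}$ this is sharp for every prescribed sequence $(\nu_k)$ (Theorem 6).
- Let $\nu_k=\nu$ and $\lambda_k=1$, and suppose that only $d(x_1,M)$ is bounded. Then the radii must grow geometrically. We find the least nondecreasing sequence of radii that ensures convergence, for $L_k=\{k\}$ and for $L_k\supset\{k-1,k\}$ (Theorem 9). We also find the resulting efficiency exponents, which exceed 2 (Theorem 12).
- No deterministic replacement of the test that keeps valid lower bounds and restarts only at record points restores the order of (3). For fixed parameter ranges, exactly one logarithmic factor is lost (Theorems 14 and 15).

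In these worst-case statements the dimension and the set $D$ are unrestricted.

**Remark 1.** The closest earlier work is the following.

a) Method (2) goes back to Polyak [12]. Level controls were developed by Kim, Ahn and Cho [6], by Lemaréchal, Nemirovskii and Nesterov [9], by Kiwiel [7] and by Cegielski [1]. The estimates of order $(L\operatorname{diam}D/\varepsilon)^2$ for a constant level parameter [7, 9] are not affected by our examples. The arguments of Section 2 are essentially those of [1, 3, 7].

b) Goffin and Kiwiel [4] and Kiwiel, Larsson and Lindberg [8] avoid a bound on $\operatorname{diam}D$ by using controls that do not rely on certified lower bounds. We do not study these controls.

c) Every deterministic first-order method needs order $(RL/\varepsilon)^2$ evaluations [10]; see [2] for the sharp constant. We know of no larger published lower bound for the methods studied here. Lemma 11 uses this classical construction. The additional ingredient is to drive the record point far from $M$ first. A related weakness of varying step sizes on unbounded domains is known in online learning [11].

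Section 2 states the scheme with variable radii. Section 3 treats convergence, and Section 4 contains the efficiency bounds.

## 2. Projection method with level control

**Iterative Scheme 2.**

**Step 0.** (*Initialization*) Take $x_1\in D$, $\underline\alpha_1\le f^*$ and positive radii $R_0,R_1,\dots$ Put $k=1$, $l=0$, $r_1=0$, $y_0=x_1$.

**Step 1.** (*Evaluation*) Obtain $f(x_k)$ and $g_k$, reusing the stored ones after a restart. Update $\overline\alpha_k$ and $\overline x_k$.

**Step 2.** (*Stopping*) Stop if $\Delta_k\le0$ or $g_k=0$.

**Step 3.** (*Level and selection*) Choose $\nu_k$ and $L_k$. If $S_k=\emptyset$, go to Step 6.

**Step 4.** (*Projection*) Choose $\lambda_k$. Put $z_k=x_k+\lambda_kt_k$, $z_k'=P_D(z_k)$ and

$$r_k'=r_k+\lambda_k(2-\lambda_k)\|t_k\|^2+\|z_k'-z_k\|^2,\qquad r_k''=r_k+\|t_k\|^2 .$$

**Step 5.** (*Test*) Let $\varphi_l(x)=R_l^2-(R_l-\|x-y_l\|)^2$. If $r_k'>\varphi_l(z_k')$ or $r_k''>\varphi_l(x_k+t_k)$, go to Step 6. Otherwise *accept* the step: put $x_{k+1}=z_k'$, $r_{k+1}=r_k'$, increase $k$ and go to Step 1.

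**Step 6.** (*Restart*) Put $\underline\alpha_{k+1}=\alpha_k$, $x_{k+1}=y_{l+1}=\overline x_k$, $r_{k+1}=0$. Increase $k$ and $l$ and go to Step 1.

For $R_l\equiv R$ this is the scheme of [3] with tolerance zero. A positive tolerance only truncates the run. The iterations with a given $l$ form *phase* $l$. Note that $y_{l+1}$ is an iterate of phase $l$. The *limiting error* is $\mathrm{err}=\inf_k\overline\alpha_k-f^*$.

All rules for choosing $\nu_k,\lambda_k,L_k$ are deterministic and see $D$ only through the computed projections. Hence a run with $D=\mathbb R^n$ is also the run for any ball that contains $x_1$ and its points $z_k$.

**Lemma 3.** *Let $S_k\ne\emptyset$. Then $\|t_k\|\ge\nu_k\Delta_k/\|g_k\|$, $f(x_k+t_k)\ge\alpha_k$, and $t_k=-\sum_{i\in L_k}\mu_ig_i$ with $\mu_i\ge0$. With $\sigma_k=\sum_i\mu_i$, every $z\in D$ satisfies*

$$\|z_k'-z\|^2\le\|x_k-z\|^2-(r_k'-r_k)+2\lambda_k\sigma_k(f(z)-\alpha_k). \tag{4}$$

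*The same holds with $x_k+t_k,\ r_k'',\ 1$ in place of $z_k',\ r_k',\ \lambda_k$.*

**Proof.** The first inequality follows from $f_k(x_k)\ge\overline\alpha_k$ and $f_k(x_k+t_k)\le\alpha_k$. The optimality conditions of the projection give the $\mu_i$, with $f_i(x_k+t_k)=\alpha_k$ whenever $\mu_i>0$. Since $t_k\neq0$, this gives $f(x_k+t_k)\ge\alpha_k$. It also gives

$$\langle t_k,x_k+t_k-z\rangle=\sum_i\mu_i(f_i(z)-\alpha_k)\le\sigma_k(f(z)-\alpha_k).$$

Now expand $\|z_k-z\|^2$ and use $\|z_k'-z\|^2\le\|z_k-z\|^2-\|z_k'-z_k\|^2$. For the last claim, expand $\|x_k+t_k-z\|^2$. ∎

**Lemma 4.**

a) *If phase $l$ ends in Step 6 and $d(y_l,M)\le R_l$, then some level of this phase is below $f^*$.*

b) *Every iterate $x_k$ of phase $l$ satisfies $r_k\le R_l^2$ and $\|x_k-y_l\|\le2R_l$.*

c) *For $\varepsilon>0$, the number of steps accepted while $\Delta_k>\varepsilon$ is at most*

$$\frac{L^2}{\underline\lambda(2-\overline\lambda)\underline\nu^2\varepsilon^2}\sum_{l:\ \overline\nu^{\,l}\Delta_1>\varepsilon}R_l^2 .$$

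*Moreover, $\mathrm{err}\le(\sup_k\underline\alpha_k-f^*)_+$.*

d) *Let $\lambda_k\equiv1$. If Step 6 sets the lower bound to $\beta$ and all later points $z_k$ lie in $D$, then $\mathrm{err}\ge\beta-f^*$.*

**Proof.** a) Suppose that all levels of the phase are at least $f^*$. Then $M\subset S_k$. Put $z=P_M(y_l)$, $d=\|y_l-z\|$ and $\rho=\|z_k'-y_l\|$. Summing (4) over the phase gives

$$r_k'\le d^2-\|z_k'-z\|^2\le d^2-(d-\rho)^2=2d\rho-\rho^2\le\varphi_l(z_k').$$

Likewise $r_k''\le\varphi_l(x_k+t_k)$, so Step 6 is not reached.

b) This follows from $0\le r_k\le\varphi_l(x_k)$.

c) In phase $l$ we have $\Delta_k\le\overline\nu^{\,l}\Delta_1$. Each step in question increases $r_k$ by at least $\underline\lambda(2-\overline\lambda)(\underline\nu\varepsilon/L)^2$, so b) gives the count. Thus, for every $\varepsilon>0$, either $\Delta_k\le\varepsilon$ eventually or the scheme stops at a minimizer.

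d) Later levels exceed $\beta$. By Lemma 3, so do later values of $f$. ∎

## 3. Convergence analysis

Lemma 4 a) falls short of justifying Step 6 for two reasons. The level below $f^*$ need not be the last level of the phase, and $d(y_l,M)$ may exceed $d(x_1,M)$.

**Example 5.** Let $\lambda_k=1$ and let the sets $L_k$ be arbitrary.

a) Take $f=\max\{\xi_1,2\xi_2\}$ on $D=[-4,0]\times[-3,0]$, so that $f^*=-4$. Let $R_l=5=\operatorname{diam}D$, $x_1=0$, $g_1=(1,0)$, $\underline\alpha_1=-6$, $\nu_1=4/5$, and $\nu_k=1/2$ for $k\ge2$.

The first step is accepted, since $r_1'=23.68\le24$ and $r_1''=23.04\le24.96$. At $x_2=(-4,0)$ we get $\alpha_2=-3$, $t_2=(0,-1.5)$ and $r_2'=25.93>25$. So the lower bound becomes $-3$. Projections at levels above $-3$ do not leave $D$, and Lemma 4 d) gives $\mathrm{err}\ge1$.

b) Take $f=\max\{0,\ 7\xi_1-24\xi_2,\ 3.3\xi_1+4.4\xi_2\}$ on the disc $\|x\|\le6$. Let $x_1=(5,0)$, $R_l=5.5>d(x_1,M)$, $\underline\alpha_1=-215$ and $\nu_k=1/2$.

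The first step has length 5 and leads to the record point $x_2=(3.6,4.8)$, where $f=33$. The next three levels are $-91$, $-29$ and $2$. Each is rejected, because $\|t_k\|\ge31/5.5>5.5$. Afterwards $0\in S_k$, so $\|z_k\|\le\|x_k\|\le6$. Hence $\mathrm{err}\ge2$.

The first effect can be measured exactly.

**Theorem 6.** *Fix a sequence $(\nu_k)$ and put $\omega=\sup_{i\le k}(\nu_i-\nu_k)$. If $R_l\ge\operatorname{diam}D$ for all $l$, then $\mathrm{err}\le\omega\Delta_1$. For $\lambda_k=1$, $L_k=\{k\}$ and $R_l=\operatorname{diam}D$, the supremum of $\mathrm{err}/\Delta_1$ over all problems equals $\omega$. In this case the scheme converges on all problems if and only if $(\nu_k)$ is nondecreasing.*

**Proof.** Let a phase end at iteration $k$. By Lemma 4 a), $\alpha_i<f^*$ for some $i\le k$ in this phase. Moreover,

$$\alpha_k-\alpha_i=(1-\nu_k)\Delta_k-(1-\nu_i)\Delta_i\le(\nu_i-\nu_k)\Delta_k\le\omega\Delta_1 .$$

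Lemma 4 c) now gives the upper bound.

For sharpness, fix $i<n$ with $\nu_i>\nu_n$, and a small $\eta>0$. Put $b=\sqrt{1-(n-1)\eta^2}$. Let $D\subset\mathbb R^n$ be the box with $i$th side $[-b,0]$ and all other sides $[-\eta,0]$. Its diameter is 1. Put $s_i=b$, $s_j=\nu_j\eta$ for $j\ne i$, and $\rho_j=(s_1^2+\dots+s_j^2)^{1/2}<1$. Define $q>0$ by

$$bq+q^2=\rho_{n-1}(1-\rho_{n-1}).$$

Let $f=\max_ja_j\xi_j$, where $a_i=\nu_i/(b+q)$ and $a_j=1/\eta$ for $j\neq i$. Then $f^*=-\nu_ib/(b+q)$. Start with $x_1=0$ and $\underline\alpha_1=-1$, and let the oracle use the least maximizing index.

As long as steps are accepted, iteration $j\le n$ has $f(x_j)=0$ and $\alpha_j=-\nu_j$, and $z_j'$ arises by lowering coordinate $j$ by $s_j$. For $j<i$ we have $r_j'=r_j''=\rho_j^2$, and the step is accepted.

For $j\ge i$ we have $r_j'=\rho_j^2+2(bq+q^2)$. The first condition of Step 5 then reads $bq+q^2>\rho_j(1-\rho_j)$. Since $1/2<\rho_i<\dots<\rho_n$, it holds only for $j=n$. The second condition coincides with the first for $j>i$. It fails for $j=i$, because $r_i''=\|x_i+t_i\|^2\le r_i'\le1$.

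Thus the lower bound becomes $-\nu_n$. As $\eta\to0$, we have $b\to1$ and $q\to0$, so $-\nu_n-f^*\to\nu_i-\nu_n>0$. Projections at levels above $f^*$ stay in $D$, and Lemma 4 d) completes the proof. ∎

We turn to the second effect. **From here through Remark 13, $\nu_k=\nu$ and $\lambda_k=1$**, except where Lemma 11 allows more. We consider two kinds of selection.

- **(S)** $L_k=\{k\}$.
- **(P)** Any fixed rule with $k-1\in L_k$ whenever $\langle g_{k-1},g_k\rangle<0$.

Case (P) includes keeping the last $m\ge2$ linearizations, and keeping all of them.

**Definition 7.** Fix $R>0$. A nondecreasing sequence $(R_l)$ is *safe* if $\mathrm{err}=0$ for all problems (1) in all dimensions, all oracles, and all initial data with $d(x_1,M)\le R$. Put $c_i=(1-2\nu^i)_+$ and define $\hat R_l>0$ by

$$\hat R_l^2=R^2+\sum_{j<l}c_{l-j}\hat R_j^2\quad\text{in case (S)},\qquad \hat R_l=3^lR\quad\text{in case (P)}. \tag{5}$$

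Both sequences are nondecreasing. The next lemma shows that the record point can be driven almost to distance $\hat R_l$ from a minimizer while its value hardly changes.

**Lemma 8.** *Let $R=1$ and $\theta\in(0,1)$. There is $G\in(0,1/2]$, depending only on $\nu$ and $\theta$, with the following property. Let $l\ge0$, let $R_j\ge\hat R_j$ for $j<l$, and put $E=\nu^{l+1}G$, $\underline\alpha_1=E-G$.*

*For every sufficiently small $\eta>0$ there are a dimension $n$, a point $x_1$ with $\|x_1\|\le1$, a unit vector $v$ and a finite family $\mathcal A$ of 1-Lipschitz affine functions as follows. Applied to $\max\mathcal A$ on $\mathbb R^n$, with a suitable oracle returning gradients of members of $\mathcal A$, the scheme reaches a point $y$ in one of the phases $0,\dots,l$, and*

(i) *$h(0)\le0$, $h(y)\le0$ and $\langle\nabla h,v\rangle\le0$ for all $h\in\mathcal A$;*

(ii) *every iterate $x$ before $y$ has its value in $(E,E+\eta)$ and satisfies $\langle v,x\rangle\le\langle v,y\rangle$;*

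(iii) *$\langle v,y\rangle\ge\theta\hat R_l$.*

*The trivial case $\mathcal A=\emptyset$, $y=x_1$ is allowed.*

**Proof.** If $\hat R_l=1$, take the trivial case with $x_1=v$. Assume now that $\hat R_l>1$.

Put $\delta_j=\nu^{j+1}G=\nu^{j-l}E$, and call $\overline\alpha_k-\alpha_k$ the *depth* of iteration $k$. Suppose that all record values so far lie in $(E,E+\eta)$. Induction on $j$ in $\alpha_k=(1-\nu)\overline\alpha_k+\nu\underline\alpha_k$ shows that, in phase $j$,

$$E-\delta_j<\alpha_k<E-\delta_j+\eta,\qquad|\overline\alpha_k-\alpha_k-\delta_j|<\eta. \tag{6}$$

*Case (S).* Take $G=1/2$. The indices $j<l$ with $c_{l-j}>0$ are $0,\dots,l_0-1$ for some $l_0\ge1$. Put

$$T_j=1+\sum_{i<j}(1-2\kappa\nu^{l-i})\hat R_i^2,\qquad 0\le j\le l_0 .$$

For $\kappa=1$ we have $T_{l_0}=\hat R_l^2$. We also have $T_j>\hat R_j^2$ for $1\le j<l_0$, because $c_{l-i}>c_{j-i}$. Hence we can fix $\kappa>1$ such that

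$$2\kappa\nu^{l-j}<1\ \ (j<l_0),\qquad T_j\ge\kappa\hat R_j^2\ \ (1\le j<l_0),\qquad T_{l_0}\ge\theta^2\hat R_l^2 .$$

Let $\eta<E$ be so small that $(E+\eta)/(\delta_j-\eta)\le\kappa\nu^{l-j}$ for $j<l_0$.

We build $\mathcal A$ along the run. Start at a unit vector $x_1$ and give it *rank* 0. A point produced by an accepted step of phase $j-1$ has rank $j$. We show inductively that points of rank $j$ satisfy $\|x\|^2\ge T_j$. The first point of rank $l_0$ will be $y$.

Let $x$ be a new point of rank $j<l_0$. Assign it a value $e\in(E,E+\eta)$ below all earlier values, so that $x$ becomes the record point. Let $\delta$ be the depth with which phase $j$ would start at $x$. By (6), $e/\delta\le\kappa\nu^{l-j}<1/2$. Return

$$g=\frac{e}{\|x\|^2}\,x+w,$$

where $w$ is orthogonal to all points and subgradients so far, and its length is chosen so that $\|g\|=\delta/\hat R_j\le1$. This is possible because $\|x\|\ge\hat R_j$. Add $\langle g,\cdot\rangle$ to $\mathcal A$.

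If $j\ge1$, the scheme first tries a step of depth $\delta/\nu$. If that step is rejected, or if $j=0$, phase $j$ starts at $x$. Its first step has length $\hat R_j\le R_j$ and is accepted. In either case the next new point is $x^+=x-\delta'g/\|g\|^2$ with $\delta'\in\{\delta,\delta/\nu\}$, and

$$\|x^+\|^2=\|x\|^2+\Big(1-\frac{2e}{\delta'}\Big)\frac{\delta'^2}{\|g\|^2}\ge\|x\|^2+(1-2\kappa\nu^{l-j})\hat R_j^2\ge T_{j+1}.$$

Since $x^+$ has rank $j$ or $j+1$, the induction continues. Accepted steps have length at least 1, so each phase is finite by Lemma 4 b). Thus $y$ is reached, and finitely many dimensions suffice.

It remains to check that the answers are consistent. The point $x^+$ equals $\zeta x$ plus a multiple of $w$, where

$$1-\zeta=\frac{\delta'}{\delta}\cdot\frac e\delta\cdot\frac{\hat R_j^2}{\|x\|^2}.$$

This is at most $\nu^{l-j-1}\le1$ for $j\ge1$, and less than $1/2$ for $j=0$. So $\zeta\ge0$ at every step. Since $\langle g,x^+\rangle=e-\delta'<0$, it follows that $\langle g,\cdot\rangle\le0$ at $x^+$ and at all later points. The norms of the points increase, so at an earlier point $x'$ we have $\langle g,x'\rangle=e\langle x,x'\rangle/\|x\|^2\le e$. The answers are therefore those of $\max\mathcal A$, and (i)–(iii) hold with $v=y/\|y\|$.

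*Case (P).* We use one coordinate $\tau=\langle v,x\rangle$ and several *side coordinates*. For an integer $J\ge4$ put

$$n_j=J(j+1)^2,\quad\tau_0=\sqrt\theta,\quad s_j=\frac{2\tau_j}{n_j+2},\quad\tau_{j+1}=\tau_j+n_js_j=\Big(3-\frac4{n_j+2}\Big)\tau_j .$$

Fix $J$ so large that $\theta3^j\le\tau_j\le3^j$ for all $j\ge0$. Put

$$a_j=\frac{1-\nu}{10n_j},\qquad b_j=\frac{\sqrt{n_j+2}\ \nu^jG}{a_j}.$$

We have $\inf_js_j>0$, and $(b_j/G)$ is square summable. So we can fix $G\le1/2$, independently of $l$, such that

$$2b_j\le s_j\quad(j\ge0),\qquad\sum_{j\ge0}b_j^2\le1-\theta. \tag{7}$$

Choose $E+\eta>e_0>\dots>e_{l-1}>E$. Starting from $\beta_{-1}'=\underline\alpha_1$, define

$$\beta_j=(1-\nu)e_j+\nu\beta_{j-1}',\qquad\beta_j'=(1-\nu)e_{j+1}+\nu\beta_{j-1}',\qquad d_j=e_j-\beta_j ,$$

where $\beta_j'<\beta_j$ is needed only for $j<l-1$. As $\eta\to0$, we have $d_j\to\delta_j$ and $\beta_j\to E-\delta_j\le-(1-\nu)\delta_j$. Hence, for small $\eta$ and all $j<l$,

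$$e_j\le d_j\le\nu^jG,\qquad\beta_j\le-\tfrac{1-\nu}2d_j,\qquad\beta_{j-1}+2a_{j-1}d_j\le\beta_j\ \ (j\ge1). \tag{8}$$

Phase $j<l$ is given $n_j$ side coordinates, numbered $i=0,\dots,n_j-1$. If $j<l-1$, it is also given one *closing* side coordinate. At $x_1$ all side coordinates of phase $j$ equal $e_j/a_j$, and $\tau=\tau_0$. By (7) and (8), $\|x_1\|\le1$.

Each side coordinate $\xi$ of phase $j$ contributes two functions to $\mathcal A$. The first is $h=a_j\xi$. The second is its *partner*

$$\tilde h=\begin{cases}e_j-\frac12\big(\xi-\frac{\beta_j}{a_j}\big)-\frac{d_j}{s_j}(\tau-\tau_j-is_j)&\text{for coordinate number } i,\\[1mm] e_{j+1}-\frac12\big(\xi-\frac{\beta_j}{a_j}\big)&\text{for the closing coordinate.}\end{cases}$$

These functions are 1-Lipschitz, since $d_j\le b_j\le s_j/2$. By (8),

$$\tilde h(0)\le e_j+\frac{\beta_j}{2a_j}+\frac{3\tau_jd_j}{s_j}\le d_j\Big(1-\frac52n_j+\frac32(n_j+2)\Big)\le0 .$$

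Consequently a partner is nonpositive as long as $\tau\ge0$ and its side coordinate has not moved.

We claim that phase $j$ has level $\beta_j$ in all accepted steps and runs as follows.

1. If $j\ge1$, the stored subgradient at $y_j$ is that of the closing partner of phase $j-1$. The step raises that closing coordinate by $2d_j$. By (8), both of its functions are then at most $\beta_j$.

2. For $i=0,\dots,n_j-1$, the oracle first returns the function $h$ of coordinate $i$. The step moves this coordinate to $\beta_j/a_j$. There $\tilde h=e_j$, and the oracle returns $\tilde h$. The two gradients have a negative scalar product, so both functions are selected. The projection step is $s_jv$: both functions equal $\beta_j$ after it, and $-v$ is a positive combination of their gradients.

3. If $j=l-1$, the point reached is $y$. Otherwise the oracle returns the closing function $h$, and the closing coordinate moves to $\beta_j/a_j$. There the oracle returns the partner, with the new record value $e_{j+1}$. The level is now $\beta_j'$. The inequality $h\le\beta_j'$ forces $\tilde h\ge e_{j+1}>0$, so $S_k=\emptyset$. Phase $j+1$ starts at this point, with level $\beta_{j+1}$.

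To verify the claim, note that $\tau$ never decreases and that $(\beta_j)$ increases. So after each listed step all functions returned so far are at most $\beta_j$. Further indices in $L_k$ therefore do not change the projections. The functions $h$ of unmoved coordinates have their initial values, and their partners are nonpositive. Hence the oracle always returns a maximal function.

We must also check that Step 5 accepts the listed steps. Phase $j$ has at most $n_j+2$ side steps. They are mutually orthogonal and have length at most $d_j/a_j$. After $i$ steps along $v$ and any number of side steps, the sum $r$ of squared step lengths and the distance $\rho$ from $y_j$ satisfy

$$r=b^2+is_j^2,\qquad\rho^2=b^2+i^2s_j^2$$

for some $b\in[0,b_j]$. Thus $r\le\rho(b+s_j)$ and $\rho\le b+n_js_j$. By (7),

$$r+\rho^2\le\rho(n_j+2)s_j=2\rho\tau_j\le2\rho R_j,$$

which is the condition for acceptance. This proves the claim. Properties (i)–(iii) follow, with $\langle v,y\rangle=\tau_l$. ∎

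**Theorem 9.** *Let $\nu_k=\nu$ and $\lambda_k=1$. In each of the cases (S) and (P), the sequence $(\hat R_l)$ in (5) is safe, and every safe sequence satisfies $R_l\ge\hat R_l$ for all $l$.*

**Proof.** Let $R_l=\hat R_l$. By Lemma 4 c), it suffices to show that no lower bound exceeds $f^*$. Suppose that the first such bound is set at iteration $k$, at the end of phase $l$. Levels do not increase within a phase, so all levels of phase $l$ exceed $f^*$. We contradict Lemma 4 a) by proving $d(y_l,M)\le\hat R_l$.

In case (P), Lemma 4 b) gives $d(y_l,M)\le R+2\sum_{j<l}3^jR=3^lR$.

In case (S), put $\pi_i=(\overline\alpha_i-f^*)/\Delta_i$ for $i\le k$. Since $\underline\alpha_i\le f^*$, this ratio does not increase within a phase. Step 6 divides it by $\nu$, and $\alpha_k>f^*$ means that $\pi_k>\nu$. So $\pi_i>\nu^{l-j+1}$ throughout any phase $j<l$, and there

$$f^*-\alpha_i=(\nu-\pi_i)\Delta_i\le(1-\nu^{l-j})(f(x_i)-\alpha_i).$$

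For one linearization, $\sigma_i(f(x_i)-\alpha_i)=\|t_i\|^2\le r_i'-r_i$. With $z=P_M(x_1)$, inequality (4) therefore gives

$$\|z_i'-z\|^2\le\|x_i-z\|^2+(1-2\nu^{l-j})(r_i'-r_i).$$

Sum this over the steps from $y_j$ to $y_{j+1}$ and use Lemma 4 b). We get $\|y_{j+1}-z\|^2\le\|y_j-z\|^2+c_{l-j}\hat R_j^2$. By (5), $\|y_l-z\|\le\hat R_l$.

For the second assertion, scale to $R=1$. Let $(R_l)$ be nondecreasing, and let $l$ be the first index with $R_l<\hat R_l$. Apply Lemma 8 with $\theta$ and $\eta$ such that

$$\frac{E-\eta}{E+\eta}\,\theta\hat R_l>R_l.$$

Put $H=\langle v,y\rangle$, choose $e\in(E,E+\eta)$ below all values before $y$, and let

$$f=\max\{0,\ \max\mathcal A,\ e\langle v,\cdot\rangle/H\}.$$

Then $f(0)=f^*=0$, and the run up to $y$ is unchanged. The point $y$ is a record point with value $e$ and subgradient $ev/H$.

Consider an iteration at $y$ in a phase $j\le l$. Either $S_k=\emptyset$ or, by Lemma 3 and (6),

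$$\|t_k\|\ge(\delta_j-\eta)H/e>R_l\ge R_j .$$

In both cases Step 6 follows. So phase $l$ also ends at $y$, and by (6) its level is positive.

From then on $0\in S_k$, hence $\|z_k\|\le\|x_k\|$. The whole run therefore lies in a ball $D$ centred at 0, and Lemma 4 d) gives $\mathrm{err}>0$. ∎

## 4. Efficiency

Let $\mathcal P(R,L)$ consist of all problems (1), in all dimensions, with their oracles and initial data, such that $f$ is $L$-Lipschitz, $d(x_1,M)\le R$ and $\Delta_1\le RL$. The last condition can always be met by taking $\underline\alpha_1=f(x_1)-RL$. Let $m(\varepsilon)$ be the supremum over $\mathcal P(R,L)$ of the number of evaluations up to the first $\varepsilon$-optimal iterate.

In case (P), put $\Gamma=9$. In case (S), let $\Gamma\in(1,2)$ be the root of

$$\sum_{i\ge1}(1-2\nu^i)_+\,\Gamma^{-i}=1. \tag{9}$$

The root exists and is unique: the left side is decreasing, tends to infinity as $\Gamma\downarrow1$, and is less than 1 at $\Gamma=2$.

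**Lemma 10.** *We have $\min\{1,\Gamma-1\}\,\Gamma^lR^2\le\hat R_l^2\le\Gamma^lR^2$.*

**Proof.** Only case (S) needs an argument. By (9),

$$\Gamma^l=\chi_l+\sum_{j<l}c_{l-j}\Gamma^j,\qquad\text{where }\chi_l=\sum_{i\ge1}c_{l+i}\Gamma^{-i}.$$

Since $c_i\le c_{l+i}\le1$, we have $1\le\chi_l\le1/(\Gamma-1)$. Compare with (5) by induction. ∎

The next lemma converts distance into evaluations.

**Lemma 11.** *Let $\mathcal A$ be a finite family of 1-Lipschitz affine functions. Suppose that a run for $\max\mathcal A$ on $\mathbb R^n$, using gradients of members of $\mathcal A$, reaches a new point $y$. Let $e>0$, let $v$ be a unit vector with $H=\langle v,y\rangle>0$, and let $1\le N\le H^2/e^2$ be an integer. Assume that:*

- *$h(0)\le0$, $h(y)\le e$ and $\langle\nabla h,v\rangle\le0$ for $h\in\mathcal A$;*
- *all earlier iterates $x$ have values above $e$ and satisfy $\langle v,x\rangle\le H$;*
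- *some subspace $W$ of dimension $N-1$ is orthogonal to $v$, to the iterates so far and to all $\nabla h$.*

*Then there are a 1-Lipschitz convex $f\ge0$ with $f(0)=0$, an oracle and a ball $D$ centred at 0 for which the run up to $y$ is the same, and the first $N$ evaluations from $y$ on give values at least $e$. This holds for any rules governing the subsequent bounded levels, relaxation parameters, selections and returns to the record point.*

**Proof.** Choose an orthonormal basis $u_1,\dots,u_N$ of $\mathbb Rv\oplus W$ with $\langle u_i,v\rangle=N^{-1/2}$ for all $i$. Put $c=e\sqrt N/H\le1$ and

$$f=\max\{0,\ \max\mathcal A,\ c\langle u_1,\cdot\rangle,\dots,c\langle u_N,\cdot\rangle\}.$$

From $y$ on, the oracle returns the gradient of a maximal piece. Up to $y$ we have $c\langle u_i,x\rangle=e\langle v,x\rangle/H\le e$. So this part of the run is unchanged, and $y$ is a record point with value $e$.

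Continue the run on $\mathbb R^n$. By Lemma 3, every later iterate $x$ equals $y$ minus a nonnegative combination of subgradients already returned. For each of the first $N$ evaluated points, some $cu_i$ is not among these subgradients. This $u_i$ has a nonpositive scalar product with all of them. Hence $f(x)\ge c\langle u_i,x\rangle\ge c\langle u_i,y\rangle=e$.

This part of the run involves finitely many distinct iterates and linearizations. Hoffman's bound [5] states that $d(x,\{z:Az\le b\})\le C_A\|(Ax-b)_+\|$ whenever the set is nonempty, with $C_A$ depending only on $A$. So the points $z_k$ are bounded, and any sufficiently large ball serves as $D$. ∎

**Theorem 12.** *Let $\nu_k=\nu$ and $\lambda_k=1$. In case (S) or (P), put*

$$p=2+\frac{\ln\Gamma}{\ln(1/\nu)}.$$

*There are positive constants $c,C,\varepsilon_0$, depending only on $\nu$, such that the following holds for $0<\varepsilon\le\varepsilon_0RL$.*

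a) *With the radii $\hat R_l$, we have $m(\varepsilon)\le C(RL/\varepsilon)^p$.*

b) *With any safe sequence of radii, we have $m(\varepsilon)\ge c(RL/\varepsilon)^p$.*

**Proof.** Scale to $R=L=1$, and note that $\Gamma=\nu^{-(p-2)}$.

a) The lower bounds are valid by the proof of Theorem 9. Lemmas 4 c) and 10 give

$$m(\varepsilon)\le1+\frac1{\nu^2\varepsilon^2}\sum_{l:\ \nu^l>\varepsilon}\Gamma^l\le1+\frac{\Gamma}{\nu^2(\Gamma-1)}\,\varepsilon^{-p}.$$

b) By Theorem 9, Lemma 8 applies for every $l$. Take $\theta=1/2$, let $\varepsilon<\nu G$, and let $l$ be the largest index with $E=\nu^{l+1}G>\varepsilon$. Then

$$E\le\varepsilon/\nu,\qquad\Gamma^l\ge(\nu^2G/\varepsilon)^{p-2}.$$

Put $N=\lfloor\hat R_l^2/(4E^2)\rfloor\ge1$. Append $N-1$ zero coordinates and apply Lemma 11 with $e=E$. The resulting problem belongs to $\mathcal P(1,1)$, since $0\in M$, $\|x_1\|\le1$ and $\Delta_1\le G+\eta\le1$. Hence $m(\varepsilon)\ge N$, and $N\ge c\varepsilon^{-p}$ by Lemma 10. ∎

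**Remark 13.**

a) For $\nu=1/2$, equation (9) gives $\Gamma=3/2$. So $p=\log_26\approx2.58$ in case (S), and $p=\log_236\approx5.17$ in case (P). For $\nu=1/\sqrt2$, which minimizes (3), the exponents are about $2.85$ and $8.34$. For every $\nu$, keeping a second linearization raises the exponent.

b) The triangle inequality suggests the adaptive radii $R_j=R+\|y_j-x_1\|$. The lower bound of Theorem 12 holds for them too. In the constructions of Lemma 8 they satisfy $R_j\ge\|y_j\|$. This gives the only lower bounds on the radii used there, namely $R_j\ge\hat R_j$ for $j<l_0$ in case (S), and $R_j\ge\tau_j$ in case (P).

We now allow variable $\nu_k$ and $\lambda_k$ again, and give up the particular test. A *control* is a deterministic rule that chooses $\nu_k\in[\underline\nu,\overline\nu]$, $\lambda_k\in[\underline\lambda,\overline\lambda]$ and $L_k$, and replaces Steps 5 and 6. In each iteration it puts $x_{k+1}=z_k'$ or $x_{k+1}=\overline x_k$, and it chooses $\underline\alpha_{k+1}\ge\underline\alpha_k$.

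A control may use $n,R,L,\varepsilon$ and everything computed so far. For example, it may minimize $\max_{i\le k}f_i$ over the ball of radius $R$ around $x_1$. It is *sound* if $\underline\alpha_k\le f^*$ for all $k$ on every problem in $\mathcal P(R,L)$.

**Theorem 14.** *For every sound control, as $\varepsilon/(RL)\to0$,*

$$m(\varepsilon)\ge(2-o(1))\,\underline\lambda^2\underline\nu^2\Big(\frac{RL}\varepsilon\Big)^2\ln\frac{RL}\varepsilon .$$

**Proof.** Let $R=L=1$ and let $\varepsilon$ be small. Put

$$K=\lfloor(2\varepsilon)^{-2}\rfloor,\qquad\Lambda=\sum_{j\le K}\frac1j,\qquad\kappa=(1-\varepsilon)\underline\lambda\,\underline\nu .$$

Choose $\varepsilon+\varepsilon^2>e_1>\dots>e_K>e>\varepsilon$. Put $N=\lfloor(\kappa\sqrt\Lambda-1)^2/e^2\rfloor$ and $n=K+N-1$. Take

$$\mathcal A=\{\xi_1,\dots,\xi_K\},\qquad x_1=(e_1,\dots,e_K,0,\dots,0),\qquad\underline\alpha_1=e_1-1 .$$

Then $\|x_1\|\le1$. We claim that, at the $j$th evaluated point, coordinates $1,\dots,j-1$ are below $e$ and the other coordinates have their initial values.

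Suppose that this holds up to some $j\le K$. The $j$th point is then the record point and has value $e_j$. The answers so far are also those of the function

$$\max\{\xi_1,\dots,\xi_j,\ e_1-j^{-1/2}\}$$

on a large ball. This function attains its minimum $e_1-j^{-1/2}$ within distance 1 of $x_1$. By soundness, until the next evaluation the gap is at least

$$e_j-e_1+j^{-1/2}\ge(1-\varepsilon)j^{-1/2}.$$

If no step is ever accepted from this point, then $m(\varepsilon)=\infty$, as the function $\max\{0,\max\mathcal A\}$ shows. Otherwise the accepted step lowers coordinate $j$ by at least $\kappa j^{-1/2}>\varepsilon^2$. By Lemma 3 it raises no coordinate and changes none beyond the $j$th. This proves the claim.

Let $y$ be the point reached after $K$ accepted steps, and put

$$v=-\Lambda^{-1/2}(1,2^{-1/2},\dots,K^{-1/2},0,\dots,0).$$

The value $\langle v,\cdot\rangle$ does not decrease along the run, and $\langle v,y\rangle\ge\kappa\sqrt\Lambda-1$. Lemma 11 gives $m(\varepsilon)\ge N$. It remains to note that $\Lambda=(2+o(1))\ln(1/\varepsilon)$. ∎

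This order is attained by a test that measures distances from $x_1$. Put $\gamma=(1-\overline\nu)/4$, and let $G_l$ be the gap at the start of phase $l$. In iteration $k$ of this phase, the *anchored control* acts as follows.

1. If $\Delta_k\le G_l/2$, it restarts and keeps the lower bound.

2. Otherwise, it restarts and raises the lower bound by $\gamma G_l$ if $S_k=\emptyset$ or

$$\|z_k'-x_1\|^2+r_k'>\|y_l-x_1\|^2+R^2/\gamma. \tag{10}$$

3. In the remaining case it accepts the step.

As before, a restart begins a new phase at the record point, with $r_{k+1}=0$.

**Theorem 15.** *For all choices of $\nu_k\in[\underline\nu,\overline\nu]$, $\lambda_k\in[\underline\lambda,\overline\lambda]$ and $L_k$, the anchored control is sound. For $0<\varepsilon<RL$ it satisfies*

$$m(\varepsilon)\le1+\frac{4}{\gamma^2\underline\lambda(2-\overline\lambda)\underline\nu^2}\Big(\frac{RL}\varepsilon\Big)^2\Big(1+\frac1\gamma\ln\frac{RL}\varepsilon\Big).$$

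**Proof.** Let $\underline\alpha$ be the lower bound in phase $l$. Suppose that $\Delta_k>G_l/2$ and $f^*<\underline\alpha+\gamma G_l$. We show that the bound is not raised at iteration $k$.

All levels of the phase so far are at least $\underline\alpha+2\gamma G_l$. In particular, $S_k\ne\emptyset$. Let $\Sigma=\sum\lambda_i\sigma_i$, summed over the iterations $i\le k$ of the phase, and let $\rho=\|z_k'-y_l\|$.

Summing (4) with $z=y_l$ gives $\rho^2\le2G_l\Sigma$. Summing it with $z=P_M(x_1)$ then gives

$$\|z_k'-z\|^2-\|y_l-z\|^2+r_k'\le-2\gamma G_l\Sigma\le-\gamma\rho^2 .$$

Replacing $z$ by $x_1$ increases the left side by $2\langle z_k'-y_l,z-x_1\rangle\le2R\rho$. Since $2R\rho-\gamma\rho^2\le R^2/\gamma$, inequality (10) fails. So the control is sound.

By the acceptance rule and induction on $l$, every iterate of phase $l$ satisfies

$$\|x_k-x_1\|^2+r_k\le(l+1)R^2/\gamma.$$

By Lemma 3, each accepted step increases $r_k$ by at least $\underline\lambda(2-\overline\lambda)(\underline\nu G_l/(2L))^2$. Also $G_{l+1}\le(1-\gamma)G_l$. Hence at most $1+\gamma^{-1}\ln(RL/\varepsilon)$ phases have $G_l>\varepsilon$, and over these phases $\sum G_l^{-2}\le1/(\gamma\varepsilon^2)$. Adding up their accepted steps gives the bound. ∎

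**Remark 16.** The restriction to restarts at record points is essential in Theorem 14. Suppose that Step 6 restarts at $x_1$ and takes the smallest level of the phase as the new lower bound. With $R_l\equiv R$, the lower bounds are then valid by Lemma 4 a). Each update multiplies the gap by at most $\overline\nu$, so the geometric summation of [3, Section 4] gives the order $(RL/\varepsilon)^2$.
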